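# Herding Projections onto Typical Compact Convex Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The herding algorithm approximates the projection of a target onto a polytope with error $O(1/t)$ after $t$ iterations. We determine how much of this guarantee survives for general compact convex sets in $\mathbb R^d$. For every such set, the exterior targets within distance $\rho$ at which the rate is $1/t$ have at least the volume of a ball of radius $\rho$. Our main result is that nothing more can be guaranteed when $d\ge3$. For a typical set, in the sense of Baire category, this volume is exactly that of the ball. At almost every other exterior target the error exceeds $\varphi(t)/\sqrt t$ infinitely often, where $\varphi(t)\to0$ is any sequence fixed in advance. The lower bound extends to the conditional gradient method with any fixed non-increasing step sizes satisfying $\limsup t\gamma_t>0$. We also construct an explicit set in $\mathbb R^3$ on which herding with extreme points has an error of order at least $1/(\sqrt t\log^3t)$ at all large $t$, for almost every target in an open set. Such behavior requires three dimensions and uncountably many extremes. In the plane every exterior target has rate $1/t$, and for sets in $\mathbb R^d$ with countably many extremes almost every target has error $O(\log t/t)$.

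## 1. Introduction

Many estimators are nearest points. The data define a target $y$, the model defines a compact convex set $C$, and the estimate is the projection $Py$ of $y$ onto $C$. When $C$ is complicated, it is often much cheaper to maximize a linear function over $C$ than to project onto it. The herding algorithm of Welling (2009) needs one such maximization per iteration and returns the average of the maximizers.

Grünewälder (2018) studied this average as an approximation of $Py$. He proved that on a polytope the error is $O(1/t)$ exactly when a certain balance condition holds, even though $Py$ lies in the boundary. This improves considerably on the general bound $O(1/\sqrt t)$. He asked what can be said for sets with countably or uncountably many extremes. Such sets arise as soon as a feature map is defined on a continuous domain.

A single slow instance would not be a satisfactory answer. Targets come from noisy data, so a theorem for almost every target would be nearly as useful as a theorem for all targets. There is also a reason to expect one. By Alexandrov's theorem, every compact convex set in $\mathbb R^d$ curves away quadratically from its supporting hyperplane in almost every direction, and this is enough for the rate $1/t$.

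We show that no such theorem exists when $d\ge 3$, and we measure exactly how badly it fails. A null set of directions $y-Py$ can account for most of the targets near $C$. The good directions always supply targets with the total volume of a ball. For a typical convex set they supply no more, and almost all other exterior targets are slow.

To see the mechanism, think of a can, with the target facing its curved side. The projection lies inside a segment parallel to the axis, so the algorithm alternates between the two ends of the can. Now attach to each end a sequence of rims, each slightly narrower than the can. The outer rims are coarse approximations of the circle and the inner rims are fine ones. The projection is unchanged. However, the alternation tilts the search direction along the axis by about $1/t$, and this makes the algorithm prefer a rim whose radius is too small by about $1/t$. Changing a circle by $1/t$ can move its support points sideways by about $1/\sqrt t$. These sideways errors need not cancel.

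### 1.1 Literature

We measure errors in norm. For $p\in C$ we have $\|p-y\|^2-\|Py-y\|^2\ge\|p-Py\|^2$, so our lower bounds can be squared to give lower bounds on the objective gap of feasible iterates.

Chen, Welling and Smola (2010) proved the rate $1/t$ for interior targets. Bach, Lacoste-Julien and Obozinski (2012) identified herding as a conditional gradient method (CGM) with predetermined step sizes. For finitely many extremes, herding is closely tied to the perceptron cycling theorem of Block and Levin (1970); see Gelfand et al. (2010) and the quantitative results of Harks (2026). Accelerated rates for other predetermined step sizes are known on polytopes and uniformly convex sets under suitable growth conditions (Wirth, Kerdreux and Pokutta, 2023; Wirth, Peña and Pokutta, 2024). Pokutta (2026a) obtains an objective gap of $o(1/t)$ under a local form of uniform convexity, and shows that for general smooth convex objectives this cannot be improved by a power of $t$.

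The classical lower bound of Canon and Cullum (1968) concerns line search on polytopes, where herding is fast. Oracle lower bounds use a dimension that grows with the number of iterations, or an infinite-dimensional set (Jaggi, 2013; Pokutta, 2026b). Halbey et al. (2026) construct slow line search trajectories on a ball, for a target on its boundary. The closest earlier negative result for herding is Theorem 6 of Grünewälder (2022), which gives an initialization, a continuous kernel and a measure for which the fast rate fails in infinite dimensions. We know of no earlier lower bound for herding that holds on one finite-dimensional set for a positive volume of targets.

Our constructions also have geometric predecessors. Typical convex bodies are smooth and strictly convex (Klee, 1959), but their curvatures are highly degenerate (Zamfirescu, 1980; Schneider, 2015). The volume identity in our first theorem is in the spirit of these results. Degenerate curvature alone does not slow herding down, as the planar case will show. A subset of a cylinder with carefully placed extremes was used by Cominetti, Roshchina and Williamson (2018) in a counterexample for cyclic projections.

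### 1.2 Contributions

Our *first theorem* gives a dichotomy for typical compact convex sets in $\mathbb R^d$, $d\ge3$. At almost every exterior target, herding either has rate $1/t$ or is nearly as slow as $1/\sqrt t$ infinitely often. The theorem identifies the fast targets and gives their exact volume. Our *second theorem* gives an explicit set in $\mathbb R^3$ on which a positive volume of targets is slow at every late iteration. We complement these with positive results for the plane and for countably many extremes, and with a version of the first theorem in infinite dimensions.

## 2. Projections onto General Compact Convex Sets

Let $C$ be a non-empty compact convex subset of a Hilbert space, which is $\mathbb R^d$ unless stated otherwise.

**Algorithm 1 (herding).** Set $w_0=y$. For $t=1,2,\dots$

1. choose $x_t\in\arg\max_{x\in C}\langle w_{t-1},x\rangle$;
2. set $w_t=w_{t-1}+y-x_t$ and $p_t=(x_1+\dots+x_t)/t$.

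A *run* is any sequence of permitted choices. This includes the runs that maximize over a compact set $S$ with $\operatorname{ex}C\subseteq S\subseteq C$. Our main lower bound applies to a larger family of methods.

**Algorithm 2 (CGM with predetermined steps).** Fix $q_0$ and step sizes $\gamma_t\in(0,1]$. For $t=1,2,\dots$

1. choose $x_t\in\arg\max_{x\in C}\langle y-q_{t-1},x\rangle$;
2. set $q_t=q_{t-1}+\gamma_t(x_t-q_{t-1})$.

We call the step sizes *admissible* if they are non-increasing and $\limsup_t t\gamma_t>0$. All rules $\gamma_t=\ell/(t+\ell-1)$ with $\ell>0$ are admissible. Herding is the case $q_0=0$, $\gamma_t=1/(t+1)$, for which $w_t=(t+1)(y-q_t)$ and $\|p_t-q_t\|=O(1/t)$.

### 2.1 Rate of Convergence

**The baseline.** For a run of Algorithm 1 write
$$n=y-Py,\qquad \xi_t=x_t-Py,\qquad u_t=w_t-(t+1)n .$$
Then $u_t=u_{t-1}-\xi_t$ and $t(p_t-Py)=u_0-u_t$. Since $Py$ competes in the maximization, $\langle w_{t-1},\xi_t\rangle\ge0$. Therefore
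$$\langle u_{t-1},\xi_t\rangle\ge-t\langle n,\xi_t\rangle\ge0. \tag{1}$$
It follows that $\|u_t\|^2\le\|u_0\|^2+t\operatorname{diam}^2(C)$, and the error is always $O(1/\sqrt t)$.

Inequality (1) also settles the case of a finite set $S$. The theorem of Block and Levin (1970) states that a sequence $u_t=u_{t-1}+v_t$ is bounded if the $v_t$ come from a finite set and $\langle u_{t-1},v_t\rangle\le0$. So for finite $S$ the rate $1/t$ holds at every target, with no balance condition. The remaining question concerns infinitely many extremes.

**Round targets.** We call $y\notin C$ *round* if there is a $c>0$ with
$$\langle y-Py,\,Py-x\rangle\ge c\|x-Py\|^2\qquad\text{for all }x\in C. \tag{2}$$
This is the growth condition under which Dunn (1979) proved linear convergence of the CGM with adaptive steps. Let $R(C)$ be the set of round targets, which is a Borel set. Let $\kappa_d$ be the volume of the unit ball $\mathbb B$, and define the shell
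$$C^\rho=\{y:0<\operatorname{dist}(y,C)<\rho\}.$$

**Proposition 1.** *Let $C\subset\mathbb R^d$ be compact and convex. At a round target, every run of Algorithm 1 has error $O(1/t)$. Moreover, $\operatorname{vol}(R(C)\cap C^\rho)\ge\kappa_d\rho^d$ for every $\rho>0$.*

The proof is short. It rests on the known fact that almost every linear function has a maximizer with quadratic growth; see, for example, Bolte, Daniilidis and Lewis (2011). All proofs are in Section 4.

**The main theorem.** The non-empty compact convex sets form a complete metric space under the Hausdorff distance. A property holds for a *typical* set if it holds on a countable intersection of dense open subsets of this space. Such an intersection is dense by Baire's theorem.

**Theorem 2.** *Let $d\ge3$. Fix a positive sequence $\varphi(t)\to0$, a point $q_0$ and admissible step sizes. A typical compact convex set $C\subset\mathbb R^d$ has the following properties.*

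*(a) $\operatorname{vol}(R(C)\cap C^\rho)=\kappa_d\rho^d$ for every $\rho>0$.*

*(b) For almost every $y\notin C\cup R(C)$, every run of Algorithm 2 satisfies*
$$\|q_t-Py\|>\frac{\varphi(t)}{\sqrt t}\qquad\text{for infinitely many }t,$$
*and the same holds for the approximations $p_t$ of Algorithm 1.*

*(c) The targets in $C^\rho$ at which Algorithm 1 has error $O(1/t)$ have volume exactly $\kappa_d\rho^d$.*

With $\varphi(t)=1/\log(t+1)$ we see that exponents strictly between $1/2$ and $1$ occur only on a null set of targets. By Steiner's formula, $\operatorname{vol}(C^\rho)$ is at least $\rho$ times the surface area of $C$. Hence the proportion of fast targets in the shell is $O(\rho^{d-1})$ as $\rho\to0$. Since a typical set is smooth and strictly convex, neither property helps.

### 2.2 An Explicit Example

Theorem 2 leaves room for the algorithm to be accurate at many iterations. The can from the introduction excludes this. Write $\mathbb R^3=\mathbb R\times\mathbb R^2$, let $D_\infty$ be the closed unit disc, and put
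$$\Omega=(-1,1)\times(\mathbb R^2\setminus D_\infty).$$

**Theorem 3.** *There is an explicit compact set $S\subset\mathbb R^3$ whose convex hull $C$ satisfies*
$$[-1,1]\times D_\infty\subseteq C\subseteq[-2,2]\times D_\infty$$
*and has the following property. For almost every $y\in\Omega$, every run of Algorithm 1 that selects points of $S$ satisfies*
$$\liminf_{t\to\infty}\ \sqrt t\,(\log t)^3\,\|p_t-Py\|>0 .$$

The theorem covers every run that selects extremes of $C$. Near each of these projections the boundary of $C$ is an exact circular cylinder, so local analyticity of the boundary does not give the fast rate. Products with cubes give examples in every dimension $d>3$.

### 2.3 The Dimension and the Number of Extremes

Dimension three is the smallest in which these effects occur.

**Proposition 4.** *Let $C\subset\mathbb R^2$ be compact and convex and let $y\notin C$. Every run of Algorithm 1 has error $O(1/t)$.*

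Countably many extremes allow slow targets, but only a null set of them.

**Proposition 5.** *(a) If a compact convex set $C\subset\mathbb R^d$ has countably many extremes, then for almost every $y$ every run of Algorithm 1 has error $O(\log t/t)$.*

*(b) There are a countable compact set $S'\subset\mathbb R^3$ with at most two accumulation points, a target outside its convex hull, and a run on $S'$ that obeys the lower bound of Theorem 3.*

In infinite dimensions even the contribution of the ball disappears. The next statement applies, for instance, to any non-degenerate Gaussian distribution of the target.

**Corollary 6.** *Let $\mu$ be a Borel probability measure on a separable infinite-dimensional Hilbert space $\mathcal H$ that vanishes on every closed affine hyperplane. Fix $\varphi$, $q_0$ and step sizes as in Theorem 2. For a typical compact convex set $C\subset\mathcal H$, the lower bounds of Theorem 2(b) hold for $\mu$-almost every $y$.*

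## 3. Discussion and Open Problems

On polytopes, herding is attractive because it remains fast where condition (2) fails. For typical sets in three or more dimensions this advantage is lost. Up to a null set, the exterior targets with rate $1/t$ are precisely those at which Dunn's condition already gives linear convergence with adaptive steps. An extension of the polytope theorem must therefore restrict the set, for example to the classes in Propositions 4 and 5(a). Assuming only that the target is generic does not suffice.

Our lower bounds concern predetermined, non-increasing step sizes. They do not cover line search, restarts or away steps, and they make no claim about a particular kernel. We do not know whether a body whose entire boundary is $C^\infty$ can have a positive volume of targets at which the rate $1/t$ fails. We also do not know whether the logarithm in Proposition 5(a) is needed.

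## 4. The Proofs

We write $h_C(v)=\max_{x\in C}\langle v,x\rangle$, and $x_U$ for the orthogonal projection of $x$ onto a subspace $U$. We use the standard facts that polytopes are dense among compact convex sets, that volume is continuous on compact convex sets in $\mathbb R^d$, and that $Py$ depends continuously on $(C,y)$; see Schneider (2014).

### 4.1 Round Targets

**Proof of Proposition 1.** (i) By (1) and (2),
$$\|u_t\|^2=\|u_{t-1}\|^2-2\langle u_{t-1},\xi_t\rangle+\|\xi_t\|^2\le\|u_{t-1}\|^2+(1-2ct)\|\xi_t\|^2 .$$
So $\|u_t\|$ is eventually non-increasing and the error is $O(1/t)$.

(ii) Alexandrov's theorem states that a finite convex function on $\mathbb R^d$ has a second order Taylor expansion at almost every point. Let $n\neq0$ be such a point for $h_C$. Then $z=\nabla h_C(n)$ is the maximizer of $\langle n,\cdot\rangle$ over $C$. For some $M>0$,
$$h_C(n+v)\le\langle n+v,z\rangle+M\|v\|^2 .$$
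This holds at first for small $v$, and then for all $v$ after enlarging $M$, because $h_C$ is Lipschitz. For $x\in C$ take $v=(x-z)/(2M)$. This gives $\langle n,z-x\rangle\ge\|x-z\|^2/(4M)$. Hence $y=z+n$ is round and $y-Py=n$.

The map $y\mapsto y-Py$ therefore sends $R(C)\cap C^\rho$ onto almost all of $\rho\mathbb B$. It is $1$-Lipschitz, so it cannot increase volume. ∎

### 4.2 The First Theorem

We first cover most of each proper face of a polytope, except the vertices, with pieces of cylinders. We then replace each piece by a coarse outer rim and a fine inner rim. A category argument finishes the proof.

A *patch* is a set
$$\Pi=z+F+r\,e(I).$$
Here $z\in\mathbb R^d$, $r>0$, and $F$ is a full-dimensional polytope in a subspace $U\neq\{0\}$. The map $e$ parametrizes by angle the unit circle of a two-dimensional subspace $W\perp U$, and $I$ is a compact interval of length at most $2\pi$.

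A target $y$ *faces* $\Pi$ if $(y-z)_U$ lies in the interior of $F$ in $U$, and $(y-z)_W=s\,e(\theta)$ with $s>r$ and $\theta\in\operatorname{int}I$. In this case put
$$p(y)=z+(y-z)_U+r\,e(\theta).$$
Given a polytope $Q$ and finitely many patches, call $y$ *regular* if it faces one of the patches and
$$\langle y-p(y),\,p(y)-x\rangle>0\quad\text{for all $x$ in $Q$ and in the other patches.} \tag{3}$$
Then $p(y)$ is the projection of $y$ onto the convex hull of $Q$ and all the patches, and it lies in no other patch. So the regular targets form a disjoint union of open sets, one for each patch.

**Lemma 7.** *Let $d\ge3$, let $Q$ be a $d$-dimensional polytope, and let $\rho,\varepsilon>0$. There are finitely many patches in $Q+\varepsilon\mathbb B$ such that the regular targets in $Q^\rho$ have volume greater than $\operatorname{vol}(Q^\rho)-\kappa_d\rho^d-\varepsilon$.*

**Proof.** (i) *Splitting the shell.* For a proper face $G$, let $N_G$ be its cone of outer normals and let $M_G=\{n\in\operatorname{relint}N_G:\|n\|<\rho\}$. Up to a null set, $Q^\rho$ is the disjoint union of the sets $\operatorname{relint}G+M_G$. The normal cones of the vertices tile $\mathbb R^d$, so the vertices contribute exactly $\kappa_d\rho^d$.

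In every other proper face choose a compact set $G^\circ\subset\operatorname{relint}G$. Take these sets so large that, with interiors relative to $\operatorname{aff}G$, the sets
$$\operatorname{int}G^\circ+M_G \tag{4}$$
have total volume greater than $\operatorname{vol}(Q^\rho)-\kappa_d\rho^d-\varepsilon$.

If $\dim G\le d-2$, let $G^\circ$ be a polytope of the same dimension as $G$. If $G$ is a facet with outer unit normal $\nu$, fix $z_G\in G$ and a unit vector $\tau\perp\nu$. The space $U=\{\nu,\tau\}^\perp$ is non-trivial because $d\ge3$. Let $G^\circ$ be a finite union of prisms $z_G+F_i+J_i\tau$, with polytopes $F_i\subset U$ and pairwise disjoint compact intervals $J_i$. Slicing $G$ thinly, perpendicular to $\tau$, shows that such unions exhaust its volume.

(ii) *The patches.* Let $\delta>0$ be small. If $1\le\dim G\le d-2$, choose a two-dimensional subspace $W$ orthogonal to $G$ and use the patch
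$$G^\circ+r\,e([0,2\pi]),\qquad r=\delta^{d-\dim G}.$$
If $G$ is a facet, let $e(\theta)=\nu\cos\theta+\tau\sin\theta$ and use the patches
$$z_G+(\delta-r)\nu+F_i+r\,e(I_i),\qquad r=\delta^{-2},\quad I_i=\arcsin(J_i/r).$$
These lie over the prisms, at heights between $\delta-O(\delta^2)$ and $\delta$. In both cases the patches of $G$ lie within $\delta^{d-\dim G}$ of $G^\circ$.

By Fatou's lemma, it suffices to show that almost every point of each set (4) is regular for all small $\delta$.

(iii) *Faces of dimension at most $d-2$.* Let $y=g+n$ belong to (4). Outside a null set, $n_W=s\,e(\theta)$ with $s>0$ and $0<\theta<2\pi$. For small $\delta$ the target faces the patch of $G$, and $n'=y-p(y)=n-r\,e(\theta)$ lies in $\operatorname{relint}N_G$. Thus
$$\langle n',p(y)\rangle=h_Q(n')+r(s-r).$$
This proves (3) on $Q$. If $G'\subsetneq G$, the patch of $G'$ lies within $\delta r$ of $Q$, so (3) holds there for small $\delta$.

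If $G'\not\subseteq G$, then $\operatorname{relint}G'$ is disjoint from $G$. The maximum of $\langle n,\cdot\rangle$ on the compact set $G'^\circ$ is then strictly below $h_Q(n)$. Since $n'\to n$, inequality (3) holds on the patches of $G'$ for small $\delta$.

(iv) *Facets.* Let $y=z_G+f+v\tau+\sigma\nu$ with $f\in\operatorname{int}F_i$, $v\in\operatorname{int}J_i$ and $\sigma>0$. Here
$$s\,e(\theta)=v\tau+(r+\sigma-\delta)\nu .$$
So $\theta=O(\delta^2)$ and $r\sin\theta\to v$, and $y$ faces the $i$th patch for small $\delta$. Moreover $y-p(y)=(s-r)e(\theta)$.

The other patches of $G$ lie on the same cylinder over disjoint arcs, so (3) holds on them. For $x$ in $Q$ or in any remaining patch,
$$\langle e(\theta),p(y)-x\rangle=\langle\nu,p(y)-x\rangle+O(\delta^2).$$
Measured from the hyperplane of $G$, the point $p(y)$ has height $\delta-O(\delta^2)$. The set $Q$ and the patches of lower-dimensional faces have height at most $\delta^2$. The patches of other facets have negative height for small $\delta$. This proves (3). ∎

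**Lemma 8.** *Fix $\varphi$ and admissible step sizes as in Theorem 2. Let $Q,\rho,\varepsilon$ be as in Lemma 7 and let $m\in\mathbb N$. There are a polytope $C$ with $Q\subseteq C\subseteq Q+\varepsilon\mathbb B$ and an open set $A\subseteq C^\rho$ with*
$$\operatorname{vol}(A)>\operatorname{vol}(Q^\rho)-\kappa_d\rho^d-\varepsilon$$
*such that the following hold for every $y\in A$.*

*(a) There is an $x\in C\setminus\{Py\}$ with $\langle y-Py,Py-x\rangle=0$.*

*(b) Every run of Algorithm 2 that selects only vertices of $C$, from any starting point, has $\|q_t-Py\|>\varphi(t)/\sqrt t$ for some $t\ge m$.*

**Proof.** Replacing $\varphi(t)$ by $\sup_{t'\ge t}\varphi(t')$, we may assume that $\varphi$ is non-increasing.

(i) *The construction.* Take the patches of Lemma 7. Choose an open set $A_0$ whose closure is a compact set of regular targets in $Q^\rho$, and whose volume still exceeds the stated bound. For each patch choose a polytope $F'\subset\operatorname{int}F$ whose interior contains $(y-z)_U$ for all $y\in\overline{A_0}$ belonging to that patch.

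For $N\in\mathbb N$ let $\Theta_N=I\cap(2\pi/N)\mathbb Z$. Define the *outer* and *inner points* of the patch as
$$z+\operatorname{ex}F+r\,e(\Theta_N)\qquad\text{and}\qquad z+\operatorname{ex}F'+r\,e(\Theta_{N^2}),$$
respectively. Let $C$ be the convex hull of $Q$ and all outer and inner points. Then $Q\subseteq C\subseteq Q+\varepsilon\mathbb B$.

With $\theta$ the angle of $y$ in its patch, put
$$A=\{y\in A_0:\operatorname{dist}(\theta,(\pi/N)\mathbb Z)>\omega/N\}.$$
The excluded angles make up a fraction $2\omega/\pi$ of the circle. Integration in polar coordinates gives $\operatorname{vol}(A_0\setminus A)=O(\omega)$, uniformly in $N$. Fix $\omega\in(0,1)$ so small that $A$ satisfies the volume bound for every $N$.

By admissibility, there are a $c_1>0$ and arbitrarily large $T$ with $\gamma_t\ge c_1/T$ for all $t\le2T$. Let $T\to\infty$ along these values and set
$$N=\Big\lceil\sqrt{T/\varphi(T)}\,\Big\rceil .$$
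Then
$$N^{-2}=o(1/T),\qquad \varphi(T)/\sqrt T=o(1/N). \tag{5}$$
We show that every sufficiently large such $T\ge m$ works. By compactness of $\overline{A_0}$, all estimates below are uniform in $y$ and in the run. Fix $y\in A$, use the notation of its patch, and write $p=p(y)$.

(ii) *The projection satisfies $Py=p+O(N^{-2})$, and (a) holds.* Let $D\subset W$ be the regular polygon with vertices $r\,e(2\pi j/N^2)$, $j\in\mathbb Z$. The point $\zeta\in D$ nearest to $s\,e(\theta)$ lies on an edge whose angular interval contains $\theta$. For large $N$ both endpoints of that interval lie in $I$. Hence
$$p'=z+(y-z)_U+\zeta$$
belongs to $C$, and $p'=p+O(N^{-2})$.

The point $p'$ is the projection of $y$ onto $z+U+D$. This set contains the outer and inner points of the patch, so $\langle y-p',x-p'\rangle\le0$ for all these points $x$. By (3) and compactness, the same inequality holds on $Q$ and on the other patches when $N$ is large. Thus $Py=p'$.

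In particular $y\notin C$, and $Q\subseteq C$ gives $y\in C^\rho$. Small displacements of $p'$ in $U$ stay in $C$ and are orthogonal to $y-p'$. This proves (a).

(iii) *The selected points.* Suppose that a run selecting only vertices violates (b). By (5) and (ii),
$$q_t=p+o(1/N)\qquad(T\le t\le2T). \tag{6}$$
Let $T<t\le2T$. The search direction $y-q_{t-1}$ equals $y-p+o(1/N)$. By (3), all points of $Q$ and of the other patches score less than $Py$. So $x_t$ is an outer or an inner point of our patch.

Let $a_t$ and $b_t$ be the components of $y-q_{t-1}$ in $U$ and $W$. Then
$$a_t=o(1/N),\qquad b_t=(s-r)e(\theta)+o(1/N),$$
and the angle of $b_t$ is $\theta+o(1/N)$.

Let $\theta_*$ be the multiple of $2\pi/N$ nearest to $\theta$. It lies in $I$ for large $N$. By the definition of $A$,
$$\omega/N<|\theta_*-\theta|<(\pi-\omega)/N .$$
Hence $\theta_*$ is also the unique multiple of $2\pi/N$ nearest to the angle of $b_t$. Among the outer points, and among the inner points, the maximizations in $U$ and $W$ are independent. So an outer $x_t$ has angle $\theta_*$, and an inner $x_t$ has angle $\theta+o(1/N)$. With $\tau=\operatorname{sign}(\theta_*-\theta)\,e'(\theta)$ we obtain
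$$\langle x_t-p,\tau\rangle\ge\frac{r\omega}{2N}\ \text{ if $x_t$ is outer},\qquad \langle x_t-p,\tau\rangle=o(1/N)\ \text{ if $x_t$ is inner}. \tag{7}$$

(iv) *Two consecutive choices cannot both be inner.* Since $F'\subset\operatorname{int}F$, there is a $c_2>0$ with $h_F(a)\ge h_{F'}(a)+c_2\|a\|$ for all $a\in U$. Apart from a common term, the best outer point scores at least $h_F(a_t)+r\|b_t\|\cos(\pi/N)$. An inner point scores at most $h_{F'}(a_t)+r\|b_t\|$. If $x_t$ is inner, it follows that
$$\|a_t\|=O(N^{-2})=o(1/T). \tag{8}$$

On the other hand, $(y-z)_U$ stays a fixed distance away from $\operatorname{ex}F\cup\operatorname{ex}F'$. Together with (6), this gives a $c_3>0$ such that
$$\|(q_t-q_{t-1})_U\|=\gamma_t\|(x_t-q_{t-1})_U\|\ge c_3\gamma_t\ge c_1c_3/T. \tag{9}$$
For $t<2T$ the left side is $\|a_{t+1}-a_t\|$. So (8) cannot hold at both $t$ and $t+1$.

(v) *The contradiction.* Let $\Gamma=\sum_{t=T+1}^{2T}\gamma_t\ge c_1$, and split it as $\Gamma_{\rm out}+\Gamma_{\rm in}$ according to the type of $x_t$. Each inner step after time $T+1$ is preceded by an outer step of at least the same size. Hence $\Gamma_{\rm in}\le\Gamma_{\rm out}+\gamma_{T+1}$. By (6) and (9), $\gamma_{T+1}=o(1)$, so $\Gamma_{\rm out}\ge\Gamma/3$ for large $T$. Now (6) and (7) give
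$$\langle q_{2T}-q_T,\tau\rangle=\sum_{t=T+1}^{2T}\gamma_t\langle x_t-q_{t-1},\tau\rangle\ge\Gamma\Big(\frac{r\omega}{6N}-o(1/N)\Big)\ge\frac{c_1r\omega}{7N}.$$
By (6) the left side is $o(1/N)$. This is a contradiction for large $T$. ∎

**Proof of Theorem 2.** (i) *Ties on a polytope are negligible.* If $x_1,\dots,x_{t-1}$ are vertices, then $q_{t-1}$ belongs to a finite set that does not depend on $y$. A tie at step $t$ requires $\langle y-q_{t-1},v-v'\rangle=0$ for two distinct vertices $v,v'$. By induction, for $y$ outside countably many hyperplanes the run is unique and selects only vertices.

(ii) *Two closed conditions.* Let $Y_m$ be the set of pairs $(C,y)$ that satisfy (2) with $c=1/m$. It is closed, since the projection is continuous and every point of a Hausdorff limit is a limit of points of the approximating sets.

Let $Z_m$ be the set of pairs that admit a run with $\|q_t-Py\|\le\varphi(t)/\sqrt t$ for all $t\ge m$. This set is closed as well. Indeed, let $(C_j,y_j)\in Z_m$ converge to $(C,y)$, with corresponding runs $(x_t^j)$. Along a diagonal subsequence, $x_t^j\to x_t\in C$ for every $t$. The identities
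$$\langle y_j-q^j_{t-1},x_t^j\rangle=h_{C_j}(y_j-q^j_{t-1})$$
and the error bounds pass to the limit. Both $Y_m$ and $Z_m$ increase with $m$.

(iii) *Dense open sets.* Define
$$B_{m,\rho}(C)=\{y\in C^\rho:(C,y)\notin Y_m\cup Z_m\},$$
$$\mathcal G_{m,\rho}=\{C:\operatorname{vol}(B_{m,\rho}(C))>\operatorname{vol}(C^\rho)-\kappa_d\rho^d-1/m\}.$$
The condition $y\in B_{m,\rho}(C)$ is open in $(C,y)$. By Fatou's lemma, $\operatorname{vol}(B_{m,\rho}(C))$ is lower semicontinuous in $C$. Also $\operatorname{vol}(C^\rho)=\operatorname{vol}(C+\rho\mathbb B)-\operatorname{vol}(C)$ is continuous. So $\mathcal G_{m,\rho}$ is open.

Let $Q$ be a $d$-dimensional polytope, and take $C$ and $A$ from Lemma 8. By that lemma and (i), almost every point of $A$ belongs to $B_{m,\rho}(C)$. As $\varepsilon\to0$ we have $C\to Q$, and hence $\operatorname{vol}(C^\rho)\to\operatorname{vol}(Q^\rho)$. Thus $C\in\mathcal G_{m,\rho}$ for small $\varepsilon$, and $\mathcal G_{m,\rho}$ is dense.

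(iv) *Counting volume.* Let $C$ belong to $\mathcal G_{m,\rho}$ for all $m$ and all rational $\rho>0$. For such $\rho$, the decreasing intersection $B_\rho=\bigcap_mB_{m,\rho}(C)$ has volume at least $\operatorname{vol}(C^\rho)-\kappa_d\rho^d$. Its points are not round, and all their runs exceed $\varphi(t)/\sqrt t$ infinitely often.

By Proposition 1, the round targets in $C^\rho$ have volume at least $\kappa_d\rho^d$. Both bounds must therefore be equalities, and $B_\rho$ and $R(C)$ together cover almost all of $C^\rho$. This proves (b) for Algorithm 2 and (a) for rational $\rho$. Monotonicity gives (a) for all $\rho$.

Finally, apply this result with $q_0=0$, $\gamma_t=1/(t+1)$ and $\varphi(t)+2t^{-1/4}$ in place of $\varphi(t)$, and intersect the two families of typical sets. Since $\|p_t-q_t\|=O(1/t)$, at almost every non-round exterior target the error of Algorithm 1 exceeds $\varphi(t)/\sqrt t+t^{-3/4}$ infinitely often. This completes (b). Together with (a) and Proposition 1 it gives (c). ∎

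### 4.3 The Second Theorem

**Proof of Theorem 3.** Let $e(\theta)=(\cos\theta,\sin\theta)$.

(i) *The rims.* Let $\Lambda(v)=1+\cos(2\pi v)$ for $|v|\le1/2$ and $\Lambda(v)=0$ otherwise. For $k\ge1$ define a $2\pi$-periodic $C^2$ function $\chi_k$ by
$$\chi_k'(\theta)=-1+2\pi k^2\Lambda(k^2\theta)\quad(|\theta|\le\pi),\qquad\min\chi_k=1 .$$
This is possible because the right side has mean zero. Since $\chi_k'\ge-1$, we have $1\le\chi_k\le1+2\pi<8$. Also $|\chi_k'|\le4\pi k^2$ and $|\chi_k''|\le40k^4$. Put
$$\eta_k=\frac1{100\cdot4^kk^4},\qquad\psi_k(\theta)=\eta_k\chi_k(2^k\theta),\qquad h_k=1-\psi_k .$$
Then $0<h_k+h_k''<2$ and $h_k\le1$. So $h_k$ is the support function of a convex body $D_k\subseteq D_\infty$. Its unique support point in direction $e(\theta)$ is
$$X_k(\theta)=h_k(\theta)e(\theta)+h_k'(\theta)e'(\theta),\qquad\text{with }X_k'=(h_k+h_k'')e' .$$

Include $k=\infty$ by setting $1/\infty=0$, $\psi_\infty=0$, $h_\infty=1$ and $X_\infty=e$. Define
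$$S=\bigcup_{1\le k\le\infty}\{\pm(1+1/k)\}\times\partial D_k .$$
Since $X_k\to e$ uniformly, $S$ is compact. Its convex hull satisfies the stated inclusions. Consequently, a target $y=(y_0,s\,e(\theta))\in\Omega$, where $s>1$, has $Py=(y_0,e(\theta))$.

Let $\sigma_k=2^k\eta_k$ and $\sigma_\infty=0$. The angles in $[0,2\pi)$ at which $h_k'\neq\sigma_k$ have measure $k^{-2}$. By the Borel–Cantelli lemma, almost every $\theta$ satisfies
$$h_k'(\theta)=\sigma_k\qquad\text{for all large }k. \tag{10}$$
Fix a target with such an angle and a run on $S$. Constants below may depend on the target.

(ii) *The weights.* Write $w_t=(a_t,b_t)$. The planar components of the selected points have norm at most one, so
$$m_t:=\langle b_{t-1},e(\theta)\rangle\ge(s-1)t,\qquad\|b_{t-1}\|\le(s+1)t .$$
Let $\beta_t\in(\theta-\pi/2,\theta+\pi/2)$ be the angle of $b_{t-1}$. Then
$$x_t=\big(\pm(1+1/k_t),\,X_{k_t}(\beta_t)\big),$$
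where the sign is that of $a_{t-1}$ if $a_{t-1}\ne0$, and $k_t$ maximizes
$$\Phi_t(k)=|a_{t-1}|/k-\|b_{t-1}\|\,\psi_k(\beta_t).$$
The increment $a_t-a_{t-1}$ has modulus between $1-|y_0|$ and $3$. Its sign is opposite to that of $a_{t-1}$ if $a_{t-1}\ne0$. Hence $|a_t|\le3$ for all $t$.

Call $t$ *active* if $|a_{t-1}|\ge c_0:=(1-|y_0|)/2$. Of any two consecutive times, at least one is active.

(iii) *The selected rim.* If $k_t$ is finite, then $\Phi_t(k_t)\ge\Phi_t(\infty)=0$ gives $(s-1)t\,\eta_{k_t}\le3$. Thus $k_t\to\infty$.

At an active time, $\Phi_t(k)>0$ for large finite $k$, so $k_t$ is finite. Let $t$ be large and active, and write $k=k_t\ge2$. The inequality $\Phi_t(k)\ge\Phi_t(k-1)$ gives
$$\frac{c_0}{k^2}\le8(s+1)t\,\eta_{k-1}\le512(s+1)t\,\eta_k .$$
Hence $4^kk^2=O(t)$ and $k=O(\log t)$. It follows that, for some $c>0$ and all large active $t$,
$$\sigma_{k_t}=\frac{1}{100\,(2^kk)\,k^3}\ge\frac{c}{\sqrt t\,(\log t)^3}. \tag{11}$$

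(iv) *The sideways error accumulates.* Let
$$z_t=t\,\big\langle p_t-Py,(0,e'(\theta))\big\rangle=-\langle b_t,e'(\theta)\rangle .$$
Then $\tan(\beta_t-\theta)=-z_{t-1}/m_t$. With $k=k_t$,
$$z_t-z_{t-1}=\langle X_k(\beta_t),e'(\theta)\rangle=h_k'(\theta)+\int_\theta^{\beta_t}(h_k+h_k'')(v)\cos(v-\theta)\,dv .$$
The integral has the sign of $\beta_t-\theta$ and modulus at most $2|\tan(\beta_t-\theta)|$. Put $K=2/(s-1)$. By (10) and (iii), there is a $t_0\ge2K$ such that
$$z_t=(1-\lambda_t)z_{t-1}+\sigma_{k_t},\qquad0\le\lambda_t\le K/t\qquad(t>t_0).$$

Unroll this recursion from $t_0$ to a large time $T$. All terms $\sigma_{k_t}$ are non-negative. For $T/2<t\le T$, the inequality $1-\lambda\ge\exp(-2\lambda)$ on $[0,1/2]$ gives
$$\prod_{j=t+1}^T(1-\lambda_j)\ge\exp(-2K).$$
At least $T/5$ of these times are active. By (11),
$$z_T\ge\frac{c\exp(-2K)}5\,\frac{\sqrt T}{(\log T)^3}-|z_{t_0}| .$$
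Since $\|p_T-Py\|\ge z_T/T$, the theorem follows. ∎

### 4.4 The Remaining Statements

**Proof of Proposition 4.** Let $\nu=n/\|n\|$, let $\tau\perp\nu$ be a unit vector, and let $\Delta=\operatorname{diam}(C)$. For $x\in C$ write $x-Py=\alpha(x)\tau-g(x)\nu$, where $g(x)\ge0$. Write $w_t=a_t\tau+b_t\nu$. Then
$$a_t=a_{t-1}-\alpha(x_t),\qquad b_t=b_{t-1}+\|n\|+g(x_t).$$
For large $t$ we have $b_{t-1}\ge\|n\|t/2$. Optimality of $x_t$ then gives $a_{t-1}\alpha(x_t)\ge b_{t-1}g(x_t)\ge0$, so that $|a_t|\le\max(|a_{t-1}|,\Delta)$. Hence $|a_t|\le M$ for all $t$ and some $M>0$. It remains to show that $\sum_tg(x_t)<\infty$.

The two functions
$$H_\pm(s)=\max_{x\in C}\big(\pm\alpha(x)-s\,g(x)\big),\qquad s\ge0,$$
are convex and non-increasing, with values in $[0,\Delta]$. Put $c=\|n\|/(2M)$ and let $t$ be large. If $a_{t-1}=0$, then $g(x_t)=0$. Otherwise $x_t$ attains the maximum in $H_\pm$ at $s=b_{t-1}/|a_{t-1}|\ge ct$, where $\pm$ is the sign of $a_{t-1}$. So $-g(x_t)$ is a subgradient of $H_\pm$ at $s$, and convexity gives
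$$g(x_t)\le\frac{H_\pm(c(t-1))-H_\pm(ct)}{c}.$$
For each sign the right side is non-negative and sums over $t\ge1$ to at most $\Delta/c$. Therefore
$$t(p_t-Py)=(a_0-a_t)\tau-\sum_{i\le t}g(x_i)\,\nu$$
is bounded. ∎

**Proof of Proposition 5.** (a) A face $F$ of $C$ is determined by its affine hull, which is spanned by finitely many extremes of $C$. So there are countably many faces. Let $N_F$ be the normal cone of $C$ along $\operatorname{relint}F$. The convex sets $\operatorname{relint}F+N_F$ cover $\mathbb R^d$ and have null boundaries. Thus almost every $y$ is interior to one of them.

Fix such a $y$. Let $U$ be the subspace parallel to $F$ and let $V=U^\perp$. Then $n$ is interior to $N_F$ in $V$. So there is a $c>0$ with $\langle n,\xi\rangle\le-c\|\xi_V\|$ for all $\xi\in C-Py$. Also, $F-Py$ contains a ball of $U$ around $0$ of some radius $r>0$.

Put $a_t=(u_t)_U=(w_t)_U$. Since $\|u_t\|=O(\sqrt t)$, we have $\|u_{t-1}\|\le ct/2$ for large $t$. For these $t$,
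$$r\|a_{t-1}\|\le\langle w_{t-1},\xi_t\rangle\le\langle a_{t-1},\xi_t\rangle-\frac{ct}2\|(\xi_t)_V\| .$$
Hence $\|a_t\|^2\le\|a_{t-1}\|^2-2r\|a_{t-1}\|+\operatorname{diam}^2(C)$, and $a_t$ is bounded. The same display then gives $\|(\xi_t)_V\|=O(1/t)$. Summing yields $\|u_t\|=O(\log t)$.

(b) Take a target and a run from the proof of Theorem 3. The baseline bound gives $z_t=O(\sqrt t)$, so $\beta_t\to\theta$. Since also $k_t\to\infty$, the points $x_t$ can accumulate only at $(\pm1,e(\theta))$. Let $S'$ consist of these two points and all the $x_t$. Its convex hull is contained in $C$ and contains $Py$. So the projection is unchanged, and the same sequence is a run on $S'$. ∎

**Proof of Corollary 6.** Steps (i) and (ii) of the proof of Theorem 2 remain valid in $\mathcal H$. By Fatou's lemma, the sets
$$\mathcal G_m=\big\{C:\mu\{y:(C,y)\notin Z_m\}>1-1/m\big\}$$
are open. Every $C\in\bigcap_m\mathcal G_m$ has the required property for Algorithm 2. It suffices to show that each $\mathcal G_m$ is dense.

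Apply Lemma 8 in $\mathbb R^3$ with a small polytope and small $\rho$ and $\varepsilon$, taking $\varepsilon$ so small that $A\neq\emptyset$. Conclusion (b) of that lemma allows any starting point, so we may translate the result to arrange $0\in A$. This gives a polytope $C_0$ in an arbitrarily small ball around $0$, for which (b) holds at all targets in a neighborhood $A$ of $0$.

Let $Q\subset\mathcal H$ be a polytope. Choose mutually orthogonal three-dimensional subspaces $E_1,E_2,\dots$ that are orthogonal to $\operatorname{span}Q$, and identify each isometrically with $\mathbb R^3$. For every $y$ we have $\|y_{E_j}\|\to0$. Hence some $E=E_j$ satisfies $\mu\{y:y_E\in A\}>1-1/m$.

Place $C_0$ in $E$ and let $C=Q+C_0$. This polytope is a product and is as close to $Q$ as we wish. For $\mu$-almost every $y$ there are no ties, so the run on $C$ selects only vertices. Its component in $E$ is a run on the vertices of $C_0$ with target $y_E$, and $(Py)_E$ is the projection of $y_E$ onto $C_0$. Lemma 8(b) now shows that $C\in\mathcal G_m$. The statement for Algorithm 1 follows as in Theorem 2. ∎

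## References

F. Bach, S. Lacoste-Julien, and G. Obozinski. On the equivalence between herding and conditional gradient algorithms. In *International Conference on Machine Learning*, 2012.

H. D. Block and S. A. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proceedings of the American Mathematical Society*, 1970.

J. Bolte, A. Daniilidis, and A. S. Lewis. Generic optimality conditions for semialgebraic convex programs. *Mathematics of Operations Research*, 2011.

M. D. Canon and C. D. Cullum. A tight upper bound on the rate of convergence of the Frank–Wolfe algorithm. *SIAM Journal on Control*, 1968.

Y. Chen, M. Welling, and A. Smola. Super-samples from kernel herding. In *Uncertainty in Artificial Intelligence*, 2010.

R. Cominetti, V. Roshchina, and A. Williamson. A counterexample to De Pierro's conjecture on the convergence of under-relaxed cyclic projections. arXiv:1801.03216, 2018.

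J. C. Dunn. Rates of convergence for conditional gradient algorithms near singular and nonsingular extremals. *SIAM Journal on Control and Optimization*, 1979.

A. Gelfand, Y. Chen, L. van der Maaten, and M. Welling. On herding and the perceptron cycling theorem. In *Advances in Neural Information Processing Systems*, 2010.

S. Grünewälder. Compact convex projections. *Journal of Machine Learning Research*, 18:1–43, 2018.

S. Grünewälder. Compressed empirical measures (in finite dimensions). arXiv:2204.08847, 2022.

J. Halbey, D. Deza, M. Zimmer, C. Roux, B. Stellato, and S. Pokutta. Lower bounds for Frank–Wolfe on strongly convex sets. arXiv:2602.04378, 2026.

T. Harks. Polyhedral invariance and quantitative bounds for robust greedy dynamics. arXiv:2609.18342, 2026.

M. Jaggi. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. In *International Conference on Machine Learning*, 2013.

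V. Klee. Some new results on smoothness and rotundity in normed linear spaces. *Mathematische Annalen*, 1959.

S. Pokutta. Frank–Wolfe beyond $1/t$ convergence. arXiv:2604.28006, 2026a.

S. Pokutta. Smoothness of the feasible set does not accelerate linear-oracle methods. arXiv:2611.39621, 2026b.

R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. Cambridge University Press, second edition, 2014.

R. Schneider. Curvatures of typical convex bodies—the complete picture. *Proceedings of the American Mathematical Society*, 2015.

M. Welling. Herding dynamical weights to learn. In *International Conference on Machine Learning*, 2009.

E. Wirth, T. Kerdreux, and S. Pokutta. Acceleration of Frank–Wolfe algorithms with open-loop step-sizes. In *Artificial Intelligence and Statistics*, 2023.

E. Wirth, J. Peña, and S. Pokutta. Fast convergence of Frank–Wolfe algorithms on polytopes. arXiv:2406.18789, 2024.

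T. Zamfirescu. The curvature of most convex surfaces vanishes almost everywhere. *Mathematische Zeitschrift*, 1980.
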